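# Metric Learning with a Gated Adversarial Loss: Nearly Tight Generalization Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** MLadv, the method of Yang, Dong, Guo and Xue, learns a Mahalanobis distance on $P$ encoded categorical features by adversarial training with an elementwise 1-norm penalty. Its generalization bound, of order $\sqrt{\log P/n}$, is derived for a convex loss, whereas MLadv applies its adversarial term only to triplets that pass the margin test. We show that this gate changes the rate. We consider exact minimizers, risks averaged over all triplets, and fixed margin and trade-off parameters. Up to powers of $\log P$, the worst-case expected generalization gap in the MLadv loss is $\min\{1,P^2/n+\sqrt{P/n}\}$, whichever minimizer is selected. Up to such factors, the minimax excess of the penalized risk over all learners is $\min\{n^{-1/3},\sqrt{P/n}\}$, and a rescaled MLadv solution attains it. The lower bounds use two classes and integer-coded ordinal features with 36 levels. They assume a small penalty weight and a perturbation of at most half of the features. Removing the gate restores the rate $n^{-1/2}$ up to powers of $\log P$.

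**Keywords:** Metric learning · Adversarial training · Lower bounds.

## 1 Introduction

Nearest neighbor classifiers benefit from a distance under which each instance lies closer to its own class than to the others. Large margin methods learn such a distance from triplets [15]. For categorical features, whose adjacent levels are easily confused, Yang et al. [17] proposed MLadv. A triplet that fails the margin test pays a hinge loss. A triplet that passes has its anchor perturbed, and pays if the perturbation reverses the comparison. We call the indicator that separates these cases the *gate*.

The analysis in [17] concerns a convex adversarial hinge loss. With the elementwise 1-norm ($L_1$-norm) as regularizer, it gives a generalization gap of order $\sqrt{\log P/n}$ for $n$ instances. This regularizer is chosen to avoid a factor $\sqrt P$, and a remark after the theorem extends the guarantee to MLadv. However, the gate makes the MLadv loss discontinuous, so the contraction argument behind the bound does not apply to it.

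This paper determines the best possible guarantee for that loss. As in the analysis of [17], we study exact minimizers and average over all triplets. The margin and trade-off parameters are fixed. Our lower bounds require integer-coded features with 36 levels, a small penalty weight and a perturbation budget of at most $P/2$; see condition (3).

Firstly, we construct distributions on which, with probability at least one half, every solution has zero empirical risk and population risk of order at least $\min\{1,P^2/n\}$. In the worst case, MLadv therefore needs about as many instances as its matrix has entries, despite the penalty. Secondly, we show that no learner minimizes the population objective at a worst-case rate better than $\min\{n^{-1/3},\sqrt{P/n}\}$, even if an oracle rescales its output. Thus a factor $\sqrt P$ is unavoidable for large $n$. Finally, we prove upper bounds that match up to powers of $\log P$, and we show that the polynomial dependence on $P$ disappears when the gate is removed.

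## 2 Related Work

We discuss generalization bounds for learned metrics, and then the work on other losses that our proofs draw on.

*Generalization in metric learning.* Cao et al. [2] obtained the rate $\sqrt{\log P/n}$ for standard metric learning with the $L_1$-norm. Yin et al. [19] showed that the same norm removes the polynomial dimension cost of $\ell_\infty$ attacks on linear classifiers. The bound of [17] builds on both. Later work treats pairwise perturbations by uniform convergence [16], and an input-space margin loss by algorithmic robustness [18]. These upper bounds concern other losses. We know of no published lower bound for the gated objective.

*Discontinuous losses and overfitting minimizers.* The closest analysis is that of Mohri and Muñoz Medina [8] for auction revenue, which also jumps in one direction. Their uniform bound is of order $\sqrt{d/n}$, up to a logarithm, for pseudo-dimension $d$; its analogue here is $P/\sqrt n$. They also compare a minimizer with a scaled-down copy to control the loss just past the jump. We borrow this comparison and apply it at every scale of a chaining argument.

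Empirical minimizers are known to overfit for specially designed convex losses [12, 5], and all minimizers can do so in dimension linear in the sample size [1]. In our problem the loss is prescribed and only the data can be designed. Following Feldman [5], we use nonnegative parameters to make the $L_1$ penalty linear.

## 3 Methodology

We define the learning problem, describe the hard distributions and their geometry, and then state the results.

### 3.1 Preliminaries

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$, be drawn independently from a distribution on a finite set $\mathcal X\times\mathcal Y$. Here $\mathcal X\subset\mathbb R^P$ has $\ell_\infty$-diameter $x_{\max}$. For a positive semidefinite (PSD) matrix $M$, let $d_M^2(x,x')=(x-x')^TM(x-x')$ and $\|M\|_1=\sum_{a,b}|M_{ab}|$. For a triplet $(z_i,z_j,z_l)$, put

$$I=\mathbb 1[y_i=y_j\ne y_l],\qquad D_M=d_M^2(x_i,x_l)-d_M^2(x_i,x_j),\qquad A_M=2\|M(x_l-x_j)\|_{[\varepsilon]},$$

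where $\varepsilon\in\{1,\dots,P\}$ and $\|\cdot\|_{[\varepsilon]}$ sums the $\varepsilon$ largest absolute entries. Moving at most $\varepsilon$ features of $x_i$ by one unit lowers $D_M$ by exactly $A_M$ in the worst case. The loss in [17, Eq. 4] is therefore

$$\ell_M=I\cdot\Big(\mu[\tau-D_M]_++(1-\mu)\,\mathbb 1[D_M>\tau]\,[A_M-D_M]_+\Big).\tag{1}$$

Let $R(M)$ be its expectation over three independent instances. Let $R_n(M)$ be its average over the $n(n-1)(n-2)$ ordered triplets of distinct sample indices. Define

$$F(M)=R(M)+\lambda\|M\|_1,\qquad F_n(M)=R_n(M)+\lambda\|M\|_1.\tag{2}$$

Scaling $M$ and $\tau$ together scales all these quantities, so we set $\tau=1$. Both objectives are lower semicontinuous and attain their minima over the PSD cone. The set $\mathcal M_z$ of minimizers of $F_n$, called *solutions*, lies in $\mathcal H=\{M\succeq0:\|M\|_1\le1/\lambda\}$.

The lower bounds use $\mathcal X=\{-17,\dots,18\}^P$, two labels, and

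$$P\ge12,\qquad 1\le\varepsilon\le P/2,\qquad 0<\mu<1,\qquad 0<\lambda\le\mu/50.\tag{3}$$

For $\mu\ge1/2$, the last condition covers every value of $\lambda$ searched in [17].

### 3.2 Construction of Hard Distributions

Let $m\le P/12$ be a power of two, possibly $1$, and put $\gamma=1/(9m)$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the columns of a Hadamard matrix. For $g\in\{\pm1\}^m$, write $\hat g=(g,-g)$. The standard unit vectors are denoted by $e_s$.

We describe an instance by a vector $(a;w;u;v)$ whose blocks $0,W,U,V$ have sizes $1,m+1,2m,2m$. The coordinate $a$ is copied into $\varepsilon$ features. Every other coordinate is copied into $r=\lfloor P/(12m)\rfloor$ features, and unused features are zero. This uses at most $P$ features, and $mr\ge P/24$.

Class 1 consists of $p=0$ and $q=(-17;0;0;0)$, each with probability $1/4$. Class 2 contains five families of *pins*:

$$\begin{aligned}
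\mathcal S_0&=\{(18;0;0;0)\},\\
\mathcal S_1&=\{(17;0;4\cdot\mathbf 1;4\cdot\mathbf 1),\ (17;0;-4\cdot\mathbf 1;-4\cdot\mathbf 1)\},\\
\mathcal S_2&=\{(17;\pm6(\mathbf 1-e_s);0;0):s\le m+1\},\\
\mathcal S_3&=\{(17;0;6\hat h_s;0):s\le m\},\\
\mathcal S_4&=\{(17;0;0;6\hat h_s):s\le m\}.
\end{aligned}$$

Each family receives probability $1/12$, spread uniformly. Class 2 may also contain *probes* $x(s,g)$ and *guards* $x'(s,g)$, where $s\le m$ and

$$x(s,g)=(17;\,2\cdot\mathbf 1;\,4\hat h_s;\,4\hat g),\qquad x'(s,g)=(17;\,2(\mathbf 1-e_s-e_{s+1});\,4\hat h_s;\,4\hat g).$$

Their probabilities are specified in Appendix B and total at most $1/12$. Any remaining probability is added to $\mathcal S_0$.

### 3.3 Geometric Interpretation

The following picture explains the construction and is not used in the proofs.

Only the triplets $(p,q,x)$ matter. The target neighbor $q$ and the impostor $x$ lie on opposite sides of the anchor $p$, at nearly equal distances. Such a triplet is adversarially vulnerable, so its loss jumps by a constant when $D_M$ exceeds the margin. The pins determine the scale of the metric but leave about $m^2$ directions free. These directions can move about $m^2$ probes independently by $\gamma$, which is enough to cross the gate. The guards discourage larger moves.

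A solution can thus place all training probes exactly on the margin, while many new probes fall just beyond it. This gives the term $P^2/n$.

A learner can avoid the jump by shrinking the metric, at a hinge cost of order $1/m$. If the probes have total probability below this cost, shrinking does not pay. The learner must then estimate $m^2$ signs from about $n/m$ observations. The resulting error is $\sqrt{m/n}$, for $m$ up to the order of $\min\{P,n^{1/3}\}$.

### 3.4 Theoretical Analysis

Define

$$\phi(n)=\min\Big\{1,\ \frac{P^2}{n}+\sqrt{\frac Pn}\Big\},\qquad \psi(n)=\min\Big\{n^{-1/3},\ \sqrt{\frac Pn}\Big\}.$$

**Theorem 1.** *Assume (3), with $\mathcal X=\{-17,\dots,18\}^P$ and two labels. There is $c>0$, depending only on $\lambda$ and $\mu$, such that the following hold.*

*(a) For each $n\ge2^{18}$ there is a distribution under which, with probability at least $1/2$, every $M\in\mathcal M_z$ has $R_n(M)=0$ and $R(M)\ge c\min\{1,P^2/n\}$.*

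*(b) For each $n\ge3$ there is a distribution with*
$$\mathbb E\inf_{M\in\mathcal M_z}\big[R(M)-R_n(M)\big]\ge c\,\phi(n).$$

**Theorem 2.** *Under the assumptions of Theorem 1, for each $n\ge3$ and each possibly randomized learner with PSD output $\widehat M$, there is a distribution with*
$$\mathbb E\inf_{a>0}F(a\widehat M)-\min F\ge c\,\psi(n),$$
*where $c>0$ depends only on $\lambda$ and $\mu$.*

**Theorem 3.** *Let $\lambda>0$, $\mu\in[0,1]$, $1\le\varepsilon\le P$ and $\tilde n=n/\log^4(3P)$. There is $C$, depending only on $\lambda$ and $x_{\max}$, such that the following hold for every distribution.*

*(a) $\mathbb E\sup_{M\in\mathcal M_z}|R(M)-R_n(M)|\le C\phi(\tilde n)$.*

*(b) For a factor $a\in[1/3,1]$ depending only on $n$ and $P$, every choice of $M_z\in\mathcal M_z$ satisfies $\mathbb EF(aM_z)-\min F\le C\psi(\tilde n)$.*

*(c) If the gate in (1) is replaced by $1$, the resulting risks satisfy $\mathbb E\sup_{M\in\mathcal H}|R(M)-R_n(M)|\le C\log^3(3P)/\sqrt n$.*

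Theorems 1 and 2 are proved in Appendices A and B, and Theorem 3 in Appendix C.

Three comments are in order. First, for large $P$ and $n=P^2$, Theorem 1(a) gives a constant gap, while the bound of [17] tends to zero. That bound therefore does not extend to the loss that MLadv minimizes. This does not contradict its statement for the convex loss.

Second, nearest neighbor classifiers use only the direction of $M$. By Theorem 3(b), the term $P^2/n$ can be removed by rescaling, down to the rate $\psi$. By Theorem 2, the remaining error is an error in the direction itself.

Third, Theorem 3(a) cannot be obtained from uniform convergence over $\mathcal H$. Under (3), the expected uniform gap can be of order at least $\min\{1,P/\sqrt n\}$, as shown at the end of Appendix B.

## 4 Conclusions and Future Work

For exact minimizers of the all-triplet objective, under condition (3), we have determined the worst-case generalization gap of MLadv and the minimax rate of its objective, up to powers of $\log P$. The gate causes a polynomial dependence on the dimension that the $L_1$-norm does not remove. Our lower bounds concern the objective rather than the classification error, and their constants are not optimized. They do not cover the binary encoding, triplets selected by nearest neighbors, or the iterates of a particular optimizer. These cases and the exact logarithmic factors are left for future work.

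## References

1. Burla, T., Livni, R.: All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350 (2026)
2. Cao, Q., Guo, Z.C., Ying, Y.: Generalization bounds for metric and similarity learning. Machine Learning **102**(1), 115–132 (2016)
3. Clémençon, S., Lugosi, G., Vayatis, N.: Ranking and empirical minimization of U-statistics. Annals of Statistics **36**(2), 844–874 (2008)
4. Daniely, A., Granot, E.: Generalization bounds for neural networks via approximate description length. In: NeurIPS (2019)
5. Feldman, V.: Generalization of ERM in stochastic convex optimization: The dimension strikes back. In: NeurIPS (2016)
6. Giles, M.B.: Multilevel Monte Carlo path simulation. Operations Research **56**(3), 607–617 (2008)
7. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: Localization through offset Rademacher complexity. In: COLT (2015)
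8. Mohri, M., Muñoz Medina, A.: Learning algorithms for second-price auctions with reserve. Journal of Machine Learning Research **17** (2016)
9. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
10. Ogryczak, W., Tamir, A.: Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters **85**(3), 117–122 (2003)
11. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle (1980–1981)
12. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Stochastic convex optimization. In: COLT (2009)
13. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
14. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
15. Weinberger, K.Q., Saul, L.K.: Distance metric learning for large margin nearest neighbor classification. Journal of Machine Learning Research **10**, 207–244 (2009)
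16. Wen, W., Li, H., Chen, H., Wu, R., Wu, L., Zhu, L.: Generalization bounds for adversarial metric learning. In: IJCAI (2023)
17. Yang, X., Dong, M., Guo, Y., Xue, J.H.: Metric learning for categorical and ambiguous features: An adversarial method. In: ECML PKDD (2020)
18. Yang, X., Guo, Y., Dong, M., Xue, J.H.: Towards certified robustness of distance metric learning. arXiv:2006.05945 (2020)
19. Yin, D., Ramchandran, K., Bartlett, P.: Rademacher complexity for adversarially robust generalization. In: ICML (2019)

# Supplementary Material

## A Metrics on the Hard Distributions

Given $M$, let $\bar M$ be the matrix obtained by summing its entries over the copies of each pair of coordinates. It is PSD and gives the same distances between our instances. Moreover,

$$\|\bar M\|_1\le\|M\|_1,\qquad A_M\ge2\big(\bar M(x_l-x_j)\big)_0,\tag{4}$$

where the second inequality selects the $\varepsilon$ copies of coordinate $0$. Conversely, spreading each entry of a PSD matrix $\bar M$ evenly over its copies gives a PSD matrix $M$ of the same $L_1$-norm.

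For $x$ in class 2, write $D(x)$, $A(x)$ and $\ell(x)$ for the values on the triplet $(p,q,x)$. Thus $D(x)=x^T\bar Mx-289\bar M_{00}$. Set

$$\nu_0=\frac1{35},\qquad \nu_1=\frac1{16},\qquad \nu_2=\frac{m+1}{36m}\le\frac1{18},\qquad \nu=\nu_0+\nu_1+\nu_2.$$

The first lemma supplies a large family of metrics with the same norm.

**Lemma 1.** *For each $m\times m$ matrix $B$ with Frobenius norm $\|B\|_F\le1$, there is a PSD matrix $M_B$ with $\|M_B\|_1=\nu$ such that:*

*(i) $D(x(s,g))=1+\gamma+\gamma h_s^TBg$ and $D(x'(s,g))=1-\gamma+\gamma h_s^TBg$;*

*(ii) the loss vanishes on all triplets of the construction, except possibly $(p,q,x)$ with $x$ a probe or a guard;*

*(iii) $A(x(s,g))=68/35$ whenever $\|Bg\|_\infty\le1$ and $\|B^Th_s\|_\infty\le1$.*

*Proof.* Let $B^+$ and $B^-$ be the entrywise positive and negative parts of $B$. Define

$$N=\frac1{16m}\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix},\qquad K=\frac{\mathrm{Id}_{4m}}{2m}+\begin{pmatrix}0&N\\N^T&0\end{pmatrix}+\rho\mathbf 1\mathbf 1^T.$$

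Since $\|B\|_1\le m$, we have $\|N\|_1\le1/8$. Hence we can choose $\rho\ge0$ so that the entries of $K$, all nonnegative, sum to $9/4$. Since $\|N\|_F<1/(2m)$, the matrix $K$ is PSD. Let $M_B$ be obtained by spreading

$$\bar M_B=\operatorname{diag}\Big(\frac1{35},\ \frac{\mathrm{Id}_{m+1}}{36m},\ \frac K{36}\Big).$$

Its norm is $\nu$. We have $\mathbf 1^T\hat g=0$ and $\hat h_s^TN\hat g=h_s^TBg/(8m)$. Substitution gives (i), and gives $D(x)=1$ for every pin.

For (ii), note that $|h_s^TBg|\le m$, so $D(x)\ge7/9$ throughout class 2. Thus

$$d^2(p,q)=\tfrac{289}{35},\qquad d^2(p,x)\ge\tfrac{289}{35}+\tfrac79>9,\qquad d^2(q,x)\ge4\cdot\tfrac{289}{35}.$$

Every class 2 instance is within squared distance $4/18+16/16=11/9$ of $(17;0;0;0)$. Any two are therefore within squared distance $5$. It follows that $D\ge4$ on every triplet with $I=1$ that is not of the form $(p,q,x)$. On such a triplet, $x_l-x_j$ has first coordinate at most $35$ and other coordinates at most $6$ in absolute value. Hence $A\le2(1+6(\nu_1+\nu_2))<4$, and the loss is zero.

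For (iii), the vector $\bar M_B(x-q)$ has first entry $34/35$. Its entries in $W$ equal $1/(18m)$, and its other entries are at most $\frac19(\frac1{2m}+\frac1{16m})=\frac1{16m}$ in absolute value. After spreading, the $\varepsilon$ copies of coordinate $0$ each carry $34/(35\varepsilon)\ge68/(35P)$. Every other feature carries at most $1/(16mr)\le3/(2P)$. The $\varepsilon$ largest absolute entries therefore sum to $34/35$. ∎

The next lemma constrains every metric that does nearly as well on the pins. Let $\bar\ell_k$ be the mean of $\ell(x)$ over $\mathcal S_k$, and define

$$\xi=\xi(M)=\|M\|_1-\nu+\frac1{6\mu}\sum_{k=0}^4\bar\ell_k.$$

The triplet $(p,q,x)$ has probability $\Pr(x)/16$, and $\lambda/(6\mu)\le1/300<1/192$. Consequently,

$$F(M)\ge\lambda\nu+\lambda\xi+\frac1{16}\sum_{x\text{ probe or guard}}\Pr(x)\,\ell(x).\tag{5}$$

Let $\bar M_W,\bar M_U,\bar M_V,\bar M_{U\cup V}$ denote principal submatrices, and let $Q_W,Q_U,Q_V$ be the quadratic forms of the first three.

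**Lemma 2.** *Every PSD matrix $M$ has $\xi\ge0$, and $\xi=0$ implies $\|M\|_1=\nu$. There is $\xi_0>0$ such that the following hold when $\xi\le\xi_0$. Both $\xi_0$ and the implied constants depend only on $\mu$.*

*(i) The entries of $\bar M$ outside the diagonal blocks $0$, $W$, $U\cup V$ have total absolute value at most $\xi$.*

*(ii) Every probe and guard has $D(x)\le4/3$ and $A(x)\ge68/35-O(\xi)\ge5/3$. In particular, if $D(x)>1$, then*
$$\ell(x)\ge(1-\mu)/3\ge(1-\mu)(D(x)-1).$$

*(iii) We have $4Q_W(\mathbf 1)=\frac19+\gamma+O(\xi)$. The means over $s\le m$ of*
$$\big|4Q_W(\mathbf 1-e_s-e_{s+1})-\tfrac19+\gamma\big|,\qquad \big|36Q_U(\hat h_s)-1\big|,\qquad \big|36Q_V(\hat h_s)-1\big|$$
*are all $O(\xi)$.*

*Proof.* Let $\bar D_k$ be the mean of $D(x)$ over $\mathcal S_k$. The opposite signs in $\mathcal S_1$ and $\mathcal S_2$ cancel the cross terms, so

$$\sum_{k\le2}\nu_k\bar D_k=\langle\Gamma,\bar M\rangle.$$

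Here $\Gamma$ equals $1$ on the diagonal blocks $0$ and $U\cup V$ and on the diagonal of block $W$. It equals $1-1/m$ elsewhere in block $W$, and $0$ outside the three blocks. Hence

$$\Xi=\sum_{a,b}\big(|\bar M_{ab}|-\Gamma_{ab}\bar M_{ab}\big)$$

is a sum of nonnegative terms, and $\|M\|_1-\nu\ge\Xi+\sum_{k\le2}\nu_k(\bar D_k-1)$. Using $D-1\ge|D-1|-2\ell/\mu$ and $\nu_k\le1/16$, we obtain

$$\xi\ge\Xi+\sum_{k\le2}\nu_k\operatorname*{mean}_{x\in\mathcal S_k}|D(x)-1|+\frac1{24\mu}\sum_{k=0}^4\bar\ell_k.\tag{6}$$

This proves $\xi\ge0$ and (i). If $\xi=0$, all the $\bar\ell_k$ vanish, so $\|M\|_1=\nu$.

By (6), the off-diagonal entries of $\bar M_W$ have total absolute value at most $m\xi$. Also,

$$\bar M_{00}=\tfrac1{35}+O(\xi),\quad Q_W(\mathbf 1)=\nu_2+O(\xi),\quad \|\bar M_W\|_1\le\nu_2+\xi,\quad \|\bar M_{U\cup V}\|_1\le\tfrac1{16}+\xi.$$

With (4) and (i), this gives $A(x)\ge68/35-O(\xi)$ throughout class 2. It also gives $D(x)\le11/9+O(\xi)$ for probes and guards. This proves (ii) for small $\xi_0$.

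The first claim of (iii) follows from $4\nu_2=\frac19+\gamma$. By (6) and (i), the mean of $|36Q_W(\mathbf 1-e_s)-1|$ is $O(\xi)$. The second claim then follows from the identity

$$Q_W(\mathbf 1-e_s-e_{s+1})=Q_W(\mathbf 1-e_s)+Q_W(\mathbf 1-e_{s+1})-Q_W(\mathbf 1)+2(\bar M_W)_{s,s+1}.$$

Finally, $\bar D_4\ge1-\bar\ell_4/\mu\ge1-24\xi$, so $36\|\bar M_V\|_1\ge1-O(\xi)$. Hence $36\|\bar M_U\|_1\le5/4+O(\xi)$. For small $\xi_0$, every $x\in\mathcal S_3$ therefore has $D(x)\le4/3$ and $A(x)\ge5/3$. As in (ii), this implies

$$\ell(x)\ge\min\{\mu,1-\mu\}\,|D(x)-1|.$$

Since $\bar\ell_3=O(\xi)$ and $D(x)=36Q_U(\hat h_s)+O(\xi)$, the claim for $Q_U$ follows. The claim for $Q_V$ is symmetric. ∎

## B Proof of the Lower Bounds

In this appendix, $c$ and $C$ denote positive constants depending only on $\lambda$ and $\mu$.

**Proof of Theorem 1(a).** Let $m$ be the largest power of two not exceeding $\min\{P/12,\sqrt n/2^9\}$. Give the probes total probability $\pi=c_0m^2/n$, with $(s,g)$ uniform, and use no guards. The absolute constant $c_0\le1$ is chosen below.

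*Step 1: One metric fits all sampled probes.* A $k\times m$ matrix of independent uniform signs, with $k\le m$, has $k$th singular value at least $\sqrt m-C_0(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$, for an absolute $C_0$ [14, Theorem 4.6.1]. Hence there is an absolute $c_1\in(0,1/4]$ such that, for $k\le c_1m$, this singular value is at least $\sqrt m/2$ with probability at least $1-2e^{-c_1m}$.

Choose $m_0$ so that $3me^{-c_1m/6}\le1/4$ for all $m\ge m_0$, and put $c_0=\min\{c_1/2,1/(4m_0^2)\}$. If $m<m_0$, then with probability at least $3/4$ no probe is sampled, and we take $B=0$.

Otherwise, let $G_s$ be the matrix whose rows are the vectors $g$ of the sampled probes with index $s$. Its number of rows is binomial with mean at most $c_1m/2$, so it exceeds $c_1m$ with probability at most $e^{-c_1m/6}$. Thus, with probability at least $3/4$, every system $G_sb_s=-\mathbf 1$ has a solution with $\|b_s\|_2^2\le4c_1\le1$. The matrix

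$$B=\frac1m\sum_sh_sb_s^T$$

has $\|B\|_F\le1$ and $h_s^TB=b_s^T$. In both cases Lemma 1 gives $R_n(M_B)=0$, so $\min F_n\le\lambda\nu$.

*Step 2: Every solution has $\xi=0$.* The reciprocals of the probabilities of $p$, $q$ and the pins sum to at most $284m^2$. By Chebyshev's inequality, each of these instances occurs at least $0.9$ times as often as expected, except with probability at most $28400m^2/n<1/4$. In that case $0.9^3/192>1/300$ gives

$$F_n(M)\ge\lambda\nu+\lambda\xi(M)\quad\text{for all }M.$$

Together with Step 1, this shows that with probability at least $1/2$ every solution has $\xi=0$. It then has $\|M\|_1=\nu$ and $R_n(M)=0$.

*Step 3: Every metric with $\xi=0$ fails on new probes.* By Lemma 2,

$$D(x(s,g))=1+\gamma+16X(g)+L_s(g),\qquad X(g)=Q_V(\hat g)-\tfrac1{36},$$

where $L_s$ is linear. Since $\mathbb Egg^T=\frac1m\sum_th_th_t^T$, Lemma 2(iii) gives $\mathbb EX=0$.

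Bonami's inequality states that a polynomial of degree at most two in uniform signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ [9]. By Hölder's inequality,

$$\mathbb E[X]_+=\tfrac12\mathbb E|X|\ge\tfrac1{18}(\mathbb EX^2)^{1/2}.$$

The Cauchy–Schwarz inequality then gives $\Pr(X\ge0)\ge1/324$, which also holds if $X\equiv0$. As $X$ is even and $L_s$ is odd, at least a fraction $1/648$ of the probes have $D>1$. Each has loss at least $(1-\mu)/3$. Therefore $R(M)\ge c\pi$, which proves the claim. ∎

The remaining lower bounds use a second family of distributions. Fix $\sigma\in\{\pm1\}^{m\times m}$, $\beta\in[0,1]$ and $\pi\le1/24$. For $s,t\le m$, assign the probabilities

$$\Pr\big(x(s,\pm h_t)\big)=\frac{\pi(1\pm\beta\sigma_{st})}{2m^2},\qquad \Pr\big(x'(s,\pm h_t)\big)=\frac{\pi(1-\beta)}{2m^2}.$$

Write $x_{st}^\pm=x(s,\pm h_t)$, and let $M_\sigma=M_B$ with $B=-m^{-2}\sum_{s,t}\sigma_{st}h_sh_t^T$. Then $\|B\|_F=1$ and $h_s^TBh_t=-\sigma_{st}$, and Lemma 1(iii) applies to these probes.

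Under $M_\sigma$, the probe and the guard with sign $\sigma_{st}$ have losses $0$ and $2\mu\gamma$. Those with the opposite sign have losses

$$\ell^*=(1-\mu)\big(\tfrac{33}{35}-2\gamma\big)\ge\tfrac{1-\mu}2$$

and $0$. With $L^*=\ell^*+2\mu\gamma\le1$, we obtain

$$F(M_\sigma)=\lambda\nu+\frac{\pi(1-\beta)}{32}L^*.\tag{7}$$

For any $M$, set $\hat\sigma_{st}(M)=+1$ if $D(x_{st}^+)\le D(x_{st}^-)$, and $\hat\sigma_{st}(M)=-1$ otherwise. These signs are unchanged when $M$ is multiplied by a positive number.

**Lemma 3.** *There is $c_2\in(0,1/24]$, depending only on $\lambda$ and $\mu$, such that for $\pi=c_2/m$ and every PSD matrix $M$,*

$$F(M)-F(M_\sigma)\ge\frac{(1-\mu)\pi\beta}{48m^2}\ \#\{(s,t):\hat\sigma_{st}(M)\ne\sigma_{st}\}.$$

*Proof.* Let $L_{st}$ be the total loss of the two probes and two guards with index $(s,t)$. We first find numbers $\Delta_{st}\ge0$, with mean at most $C_1m\xi$ for some $C_1=C_1(\mu)$, such that

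$$L_{st}\ge L^*-\Delta_{st},\qquad \ell\big(x_{st}^{-\hat\sigma_{st}}\big)\ge\tfrac{1-\mu}3-\Delta_{st}.\tag{8}$$

If $\xi>\xi_0$, take $\Delta_{st}=1$. Otherwise, let $\chi_{st}$ be the contribution of the cross terms between $U$ and $V$ to $D(x_{st}^+)$. Lemma 2 gives numbers $\zeta_{st}\ge0$ with mean $O(\xi)$ such that

$$\begin{gathered}
|D(x_{st}^\pm)-(1+\gamma\pm\chi_{st})|\le\zeta_{st},\qquad A(x_{st}^\pm)\ge\tfrac{68}{35}-\zeta_{st},\\
|D(x'(s,\pm h_t))-(1-\gamma\pm\chi_{st})|\le\zeta_{st}.
\end{gathered}$$

Take $\Delta_{st}=\zeta_{st}/\gamma$ and abbreviate $\zeta=\zeta_{st}$. If $\zeta\ge\gamma$, then (8) is trivial.

If $\zeta<\gamma$, let $x=x_{st}^{-\hat\sigma_{st}}$ be the probe with the larger $D$. Then $D(x)\ge1+\gamma-\zeta>1$, which gives the second part of (8). By Lemma 2(ii), each guard has loss at least $\mu(1-D)+(1-\mu)[D-1]_+$. The two guards have values of $D$ summing to at most $2-2\gamma+2\zeta$, and one of them has $D\ge D(x)-2\gamma-2\zeta$. Therefore

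$$\begin{aligned}
L_{st}&\ge(1-\mu)\big(\tfrac{68}{35}-\zeta-D(x)\big)+\mu(2\gamma-2\zeta)+(1-\mu)\big(D(x)-1-2\gamma-2\zeta\big)\\
&\ge L^*-3\zeta.
\end{aligned}$$

This proves (8).

Now (5), (7) and (8) yield

$$\begin{aligned}
F(M)-F(M_\sigma)&\ge\lambda\xi+\frac{\pi}{32m^2}\sum_{s,t}\Big[(1-\beta)(L_{st}-L^*)+2\beta\,\ell\big(x_{st}^{\sigma_{st}}\big)\Big]\\
&\ge\lambda\xi-\frac{\pi C_1m\xi}{16}+\frac{(1-\mu)\pi\beta}{48m^2}\,\#\{\hat\sigma_{st}\ne\sigma_{st}\}.
\end{aligned}$$

Take $c_2=\min\{1/24,\lambda/C_1\}$. ∎

**Proof of Theorem 2.** We use Assouad's method [13]. Let $m$ be the largest power of two not exceeding $\min\{P/12,n^{1/3}\}$. Put $\pi=c_2/m$ and $\beta=\sqrt{m^3/n}$.

Two distributions whose sign matrices differ in one entry have Hellinger affinity

$$1-\frac{\pi}{m^2}\Big(1-\sqrt{1-\beta^2}\Big)\ge1-\frac{c_2}n.$$

Their $n$-fold products have affinity at least $1-c_2$, and hence total variation distance at most $\sqrt{2c_2}\le1/2$. For uniform $\sigma$, each $\hat\sigma_{st}(\widehat M)$ is thus wrong with probability at least $1/4$. By Lemma 3 and the scale invariance of $\hat\sigma$, some $\sigma$ satisfies

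$$\mathbb E\inf_{a>0}F(a\widehat M)-\min F\ge\frac{(1-\mu)c_2}{192}\sqrt{\frac mn}\ge c\,\psi(n).\qquad∎$$

**Proof of Theorem 1(b).**

*Step 1: A gap of order $\psi(n)$.* Use the second family with $\beta=0$, so that the distribution does not depend on $\sigma$. Let $n_p,n_q,n_{st}^\pm$ count the occurrences of $p,q,x_{st}^\pm$. The probes contribute

$$\frac{\ell^*n_pn_q}{2n(n-1)(n-2)}\sum_{s,t}\Big[(n_{st}^++n_{st}^-)-\sigma_{st}(n_{st}^+-n_{st}^-)\Big]$$

to $R_n(M_\sigma)$. Choose $\sigma_{st}$ as the sign of $n_{st}^+-n_{st}^-$, with $+1$ for ties. The two guards of each index are exchangeable, so this choice does not affect their expected contribution. Hence

$$\mathbb E\max_\sigma\big[R(M_\sigma)-R_n(M_\sigma)\big]\ge\frac{\ell^*m^2}{32(n-2)}\,\mathbb E|S|,$$

where $S$ is a sum of $n-2$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $\pi/m^2$.

Put $\kappa=\mathbb ES^2=(n-2)\pi/m^2$. Since $\mathbb ES^4\le\kappa+3\kappa^2$, Hölder's inequality gives $\mathbb E|S|\ge\kappa/\sqrt{1+3\kappa}$. Whenever $\kappa\ge c_2/3$, it follows that

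$$\mathbb E\max_\sigma\big[R(M_\sigma)-R_n(M_\sigma)\big]\ge c\,m\sqrt{\pi/n}.\tag{9}$$

Take $m$ and $\pi$ as in the proof of Theorem 2, so that $\kappa\ge c_2/3$. By Lemma 3, every $M_\sigma$ minimizes $F$. Thus every solution $M$ satisfies

$$R(M)-R_n(M)=F(M)-F_n(M)\ge\max_\sigma\big[F(M_\sigma)-F_n(M_\sigma)\big].$$

By (9), the expectation in the theorem is at least $c\psi(n)$. This settles the cases $n\ge P^3$ and $n<2^{18}$, in which $\phi(n)\le C\psi(n)$.

*Step 2: The range $2^{18}\le n<P^3$.* Use the distribution of part (a). For $B=0$, the metric $M_B/(1+\gamma)$ has loss at most $\gamma$ on every triplet, by Lemma 1 and the bounds $D\ge4>A$ in its proof. Hence $\min F\le\lambda\nu+\gamma$.

Since $\mathbb E\min F_n\le\min F$, the proof of part (a) gives

$$\mathbb E\inf_{\mathcal M_z}[R-R_n]\ge\mathbb E\Big[\inf_{\mathcal M_z}F-\min F\Big]\ge\tfrac12\big(c\min\{1,P^2/n\}-\gamma\big).$$

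In this range, $\phi(n)\le2\min\{1,P^2/n\}$ and $\gamma\le Cn^{-1/3}=C\psi(n)$. One distribution therefore gives $c\phi(n)-C\psi(n)$, and that of Step 1 gives $c\psi(n)$. The larger of the two is at least a constant times $\phi(n)$. ∎

*Remark.* Inequality (9) also applies with $\pi=1/24$ and $m$ the largest power of two not exceeding $\min\{P/12,\sqrt n\}$. Since $M_\sigma\in\mathcal H$, this gives $\mathbb E\sup_{\mathcal H}(R-R_n)\ge c\min\{1,P/\sqrt n\}$.

## C Proof of the Upper Bounds

Here $C$ depends only on $\lambda$ and $x_{\max}$. For a function $f$ of a triplet, $Rf$ and $R_nf$ denote its population and empirical averages. Let $b\le C$ bound the loss on $\mathcal H$, with or without the gate.

The first lemma approximates $D_M$ and $A_M$ at a cost independent of $\varepsilon$. It combines Maurey's sampling [11] with multilevel estimation [6], in the spirit of [4].

**Lemma 4.** *Let $\eta=2^{-J}\ge1/(2P)$ for an integer $J\ge0$. There is a set of at most $\exp(C\eta^{-2}\log^4(3P))$ pairs $(\tilde D,\tilde A)$ of functions with the following property. For each $M\in\mathcal H$, some random pair from this set satisfies, at every fixed triplet,*

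$$\Pr\big(|\tilde D-D_M|>\eta\ \text{ or }\ |\tilde A-A_M|>C\eta\big)\le\eta^2.$$

*Proof.* A vector $g$ with $\|g\|_1\le1$ is the mean of a random vector in $\{0,\pm e_1,\pm e_2,\dots\}$. Let $g^{(k)}$ average $k$ independent copies. By Hoeffding's inequality, $\langle g^{(k)}-g,v\rangle$ has sub-Gaussian norm $O(\|v\|_\infty/\sqrt k)$.

The function $D_M$ is linear in $M$, with coefficients bounded by $2x_{\max}^2$. Sampling $\lambda M$ with $k=\lceil C\eta^{-2}(J+1)\rceil$ gives $\tilde D$ with failure probability at most $\eta^2/2$. There are at most $(2P^2+1)^k$ outcomes.

For $A_M$, put $v=x_l-x_j$ and let $M_a$ be row $a$ of $M$. We use the identity [10]

$$\|Mv\|_{[\varepsilon]}=\min_{0\le\theta\le x_{\max}/\lambda}\{\theta+S(v,\theta)\},\qquad S(v,\theta)=\sum_a\big[|M_av|-\theta/\varepsilon\big]_+.$$

Indeed, each $\theta\ge0$ gives an upper bound, with equality when $\theta/\varepsilon$ is the $\varepsilon$th largest absolute entry. Since $S$ is nonincreasing in $\theta$, restricting $\theta$ to the multiples of $\eta$ in $[0,1+x_{\max}/\lambda]$ raises the minimum by at most $\eta$.

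Choose positive multiples $w_a\ge\|M_a\|_1$ of $1/(\lambda P)$ with $\sum_aw_a=2/\lambda$. Draw $a$ with probability $\lambda w_a/2$, and set

$$Y_j=\Big[\big|(M_a/w_a)^{(4^j)}v\big|-\frac{\theta}{\varepsilon w_a}\Big]_+\quad(0\le j\le J),\qquad Y_{-1}=0.$$

Then $|(2/\lambda)\mathbb EY_J-S|\le C\eta$. The difference $Y_j-Y_{j-1}$, formed with the same $a$, has sub-Gaussian norm at most $C2^{-j}$.

For each $j$, average $k_j=4^{J-j}(J+1)^2$ independent copies of this difference, independently across levels. Let $\tilde S$ be $2/\lambda$ times the sum of these averages. The squared sub-Gaussian norm of $\tilde S-\mathbb E\tilde S$ is at most

$$C\sum_{j\le J}\frac{4^{-j}}{k_j}=\frac{C\eta^2}{J+1}.$$

A union bound over the at most $C2^J$ grid points gives $|\tilde S-S|\le C\eta$ on the whole grid, except with probability $\eta^2/2$. Let $\tilde A$ be twice the minimum of $\theta+\tilde S$ over the grid.

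As a function of $(v,\theta)$, a copy at level $j$ is determined by $w_a$, which takes at most $2P$ values, and by at most $2\cdot4^j$ sampled vectors. The logarithm of the number of possible $\tilde A$ is thus at most $3(J+1)^34^J\log(3P)$. Since $J+1\le C\log(3P)$, the lemma follows. ∎

The second lemma is a localized deviation bound, proved with an offset argument as in [7].

**Lemma 5.** *Let $\mathcal F$ consist of functions with values in $[-b,b]$, and let $0<\eta\le1$ and $d\ge1$. Suppose that for every probability measure $Q$ and every $0<\rho\le\eta$, the class has an $L_2(Q)$ cover of radius $\rho$ with log-size at most $d\log(e\eta/\rho)$. If a sample-dependent $f\in\mathcal F$ always satisfies $R_n|f|\le C\eta$, then*

$$\mathbb E|(R-R_n)f|\le C\Big(\sqrt{\frac{\eta d}n}+\frac dn\Big).$$

*Proof.* By treating positive and negative parts separately, we may assume that all functions are nonnegative. For $0<\alpha\le1/2$, let

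$$Z=\sup_{g\in\mathcal F}\big\{|(R-R_n)g|-\alpha(R+R_n)g\big\}.$$

This is convex in $(R,R_n)$. Moreover, $R_n$ is the average over permutations of the empirical means of $n'=\lfloor n/3\rfloor$ disjoint triplets [3]. Jensen's inequality and symmetrization give

$$\mathbb EZ\le\frac2{n'}\,\mathbb E\sup_g\Big\{\Big|\sum_{i\le n'}\omega_ig(T_i)\Big|-\alpha\sum_{i\le n'}g(T_i)\Big\},$$

with independent triplets $T_i$ and uniform signs $\omega_i$.

Condition on the $T_i$ and take an empirical $L_2$ cover of radius $\eta$ and size at most $e^d$, with values in $[0,b]$. Since $g^2\le bg$, each member $g$ satisfies

$$\mathbb E_\omega\exp\Big(\frac{2\alpha}b\sum_i(\pm\omega_i-\alpha)g(T_i)\Big)\le1.$$

The expected maximum over the cover is therefore at most $b(d+1)/(2\alpha)$. Passing to the cover changes the offset by at most $\alpha\eta n'$. By Dudley's entropy bound [14], the remainders contribute at most

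$$C\sqrt{n'}\int_0^\eta\sqrt{d\log(e\eta/\rho)}\,d\rho\le C\eta\sqrt{dn'}.$$

Thus $\mathbb EZ\le C\big(d/(\alpha n)+\alpha\eta+\eta\sqrt{d/n}\big)$.

Finally, $\Delta=|(R-R_n)f|$ satisfies $\Delta\le Z+\alpha(\Delta+2R_nf)$, so $\Delta\le2Z+C\alpha\eta$. Choose $\alpha=\min\{1/2,\sqrt{d/(\eta n)}\}$. ∎

**Proof of Theorem 3.** Let $M$ be any sample-dependent solution. The choice may also depend on the distribution. As there are finitely many samples, a bound for every such choice gives the supremum in (a).

*Step 1: Approximating the loss at each scale.* For $\eta=2^{-j}\ge1/(2P)$, let $\mathcal F_j$ consist of the functions

$$f=\min\Big\{b,\ I\cdot\big(\mu[1-\tilde D]_++(1-\mu)\mathbb 1[\tilde D>1+\eta]\,[\tilde A-\tilde D]_+\big)\Big\}$$

formed from the pairs of Lemma 4. Put $M_\eta=M/(1+2\eta)$. Where the approximation succeeds,

$$\mathbb 1[D_{M_\eta}>1]\le\mathbb 1[\tilde D>1+\eta]\le\mathbb 1[D_M>1],$$

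and so $\ell_{M_\eta}-C\eta\le f\le\ell_M+C\eta$. Averaging over the random pair shows that some $f_j\in\mathcal F_j$ satisfies

$$(R+R_n)\big([f_j-\ell_M]_++[\ell_{M_\eta}-f_j]_+\big)\le C\eta.\tag{10}$$

Since $M$ minimizes $F_n$ and $\|M_\eta\|_1\le\|M\|_1$, we have $R_n\ell_M\le R_n\ell_{M_\eta}$. Therefore

$$R_n|\ell_M-f_j|\le R_n(\ell_{M_\eta}-f_j)+2R_n[f_j-\ell_M]_+\le C2^{-j}.\tag{11}$$

*Step 2: Chaining.* Set $f_{-1}=0$. By (11), $R_n|f_j-f_{j-1}|\le C2^{-j}$. This difference lies in a fixed class of log-size at most $C4^j\log^4(3P)$. Applying Lemma 5 and summing gives, for $2^J\le2P$,

$$\mathbb E|(R-R_n)f_J|\le C\Big(\sqrt{2^J/\tilde n}+4^J/\tilde n\Big).\tag{12}$$

*Step 3: Proof of (a).* The functions $[1-D_M]_+$ and $[A_M-D_M]_+$ are $C$-Lipschitz in $M$ for the $L_1$-norm. For $0<\rho\le1$, the set $\mathcal H$ has a cover of radius $\rho$ and size $(C/\rho)^{P^2}$.

The gates are halfspaces in $\mathbb R^{P^2}$, with VC dimension at most $P^2+1$. A class of VC dimension $v$ has $L_2(Q)$ covers of radius $\rho$ and size $(2/\rho)^{O(v)}$ [14, Theorem 8.3.18]. Hence $\{\ell_M:M\in\mathcal H\}$ has covers of log-size at most $CP^2\log(C/\rho)$.

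Take $J=\lceil\log_2P\rceil$. By (11), Lemma 5 applies to $\ell_M-f_J$ with $\eta=2^{-J}$ and $d=CP^2\log^4(3P)$. Adding (12) gives

$$\mathbb E|R(M)-R_n(M)|\le C\big(\sqrt{P/\tilde n}+P^2/\tilde n\big).$$

The gap is also at most $b$, which proves (a).

*Step 4: Proof of (b).* Note that $\mathbb EF_n(M)\le\min F$. If $\tilde n>P^3$, part (a) gives the claim with $a=1$. If $\tilde n<1$, it holds with $a=1$ because $F$ is bounded on $\mathcal H$.

Otherwise, choose $J$ with $\tilde n^{1/3}\le2^J<2\tilde n^{1/3}$. Put $\eta=2^{-J}$ and $a=1/(1+2\eta)$. By (10),

$$F(aM)\le\lambda\|M\|_1+Rf_J+C\eta\le F_n(M)+|(R-R_n)f_J|+C\eta.$$

Taking expectations and using (12) bounds the excess by $C\tilde n^{-1/3}=C\psi(\tilde n)$.

*Step 5: Proof of (c).* Without the gate, the loss is Lipschitz in $(D_M,A_M)$. For $\rho\ge1/P$, Lemma 4 and truncation at $b$ give $L_2(Q)$ covers of radius $C\rho$ and log-size at most $C\rho^{-2}\log^4(3P)$. At smaller radii, covering $\mathcal H$ gives log-size at most $P^2\log(C/\rho)$. The reduction to independent triplets and Dudley's bound show that the expected uniform gap is at most

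$$\frac C{\sqrt n}\Big(1+\int_0^{1/P}P\sqrt{\log(C/\rho)}\,d\rho+\int_{1/P}^1\frac{\log^2(3P)}{\rho}\,d\rho\Big)\le\frac{C\log^3(3P)}{\sqrt n}.\qquad∎$$
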